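\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}

\title{A characterization of strongly group-strategyproof multi-winner approval-based voting with three or more agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-winner approval-based voting, $n$ agents approve subsets of $m$ alternatives and a rule selects a committee of size $k$. The rule is strongly group-strategyproof if no coalition can misreport so that one member gets more approved winners and no member gets fewer. Caragiannis, LeGrand, Markakis, and Pountourakis showed that such a rule cannot be unanimous when $k\le m-2$, using a construction with $3(m-k)$ agents. We drop unanimity and determine all deterministic strongly group-strategyproof rules on unrestricted ballots, for every $n\ge3$ and every $1\le k\le m-1$. Such a rule has at most two possible outcomes: a status quo that each agent can enforce alone, and one other committee that is adopted by consensus. Resistance to coalitions of size at most three already forces this form. We also determine all rules that resist coalitions of size at most two. They have at most $2^{\min\{k,m-k\}}$ outcomes, this bound is attained, and none of them is unanimous if $m\ge3$. Consequently, a deterministic, unanimous, and strongly group-strategyproof rule exists exactly when $n\le2$ or $m=2$. For $n\ge3$ and $2\le k\le m-1$, we further show that the conflict with unanimity persists when ballots contain at most $k$ alternatives, which answers a question on participatory budgeting.
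\end{abstract}

\section{Introduction}
In an {\em approval election}, each voter marks the candidates she finds acceptable. When the task is to fill $k$ seats, a natural measure of her satisfaction is the number of seats that go to marked candidates. The same model describes a town that can fund $k$ of its proposed projects, or a panel that must admit $k$ applicants.

Manipulation by a single voter is easy to prevent in this model. It suffices to elect the $k$ candidates with the most approvals and to break ties by a fixed order. There are also unanimous rules that are {\em weakly group-strategyproof}, meaning that no coalition has a misreport from which all of its members gain \citep{CKM10}. Approval preferences contain many ties, however, and a voter who is indifferent between two committees can do another voter a favour at no cost. A rule is {\em strongly group-strategyproof} (strongly GSP) if it also withstands deviations in which some members of the coalition gain and the others merely do not lose.

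\citet{CLMP24} proved that this property is incompatible with unanimity when the number $m$ of candidates is at least $k+2$. They reduce from the Gibbard--Satterthwaite theorem \citep{Gib73,Sat75}, and their construction has $3(m-k)\ge6$ voters. They ask what happens with three, four, or five voters, with $k=m-1$, and with ballots that must respect the budget.\footnote{We refer throughout to the arXiv version of February 2024.} Their theorem also leaves open how severe the conflict is. It does not exclude a strongly GSP rule that can elect all committees but one, or a unanimous rule that only large coalitions can manipulate. We settle these questions by describing all strongly GSP rules for three or more voters.

\subsection{Our Results}
Unless we say otherwise, rules are deterministic, every set of candidates is an admissible ballot, $1\le k\le m-1$, and there are $n\ge3$ voters. A {\em consensus rule} fixes a status quo committee and some pairwise disjoint {\em blocks}. Each block is a proposal to exchange some members of the status quo for equally many outsiders. A proposal is rejected if somebody opposes it, and it is carried out if somebody supports it and nobody opposes it. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, assumes no form of efficiency, anonymity, or neutrality, and has two parts.
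\begin{itemize}
\item The strongly GSP rules are exactly the consensus rules with at most one block. In particular, {\em a strongly GSP rule can elect at most two of the $\binom mk$ committees}. These are also exactly the rules that resist coalitions of at most three voters.
\item If only coalitions of at most two voters are considered, precisely one more family appears: the consensus rules in which every block exchanges one candidate for another.
\end{itemize}
For $m\ge3$, it follows that every unanimous rule can be manipulated by at most two voters. This strengthens the theorem of \citet{CLMP24} and extends it to all the values of $n$ and $k$ that they left open. The proof is elementary and does not use the Gibbard--Satterthwaite theorem.

Section~\ref{sec:implications} contains applications. We extend the inapproximability results of \citet{CLMP24} for minimax approval voting and constrained facility location to three voters and coalitions of size two. We answer their question on participatory budgeting: with ballots of size at most $k$, a unanimous strongly GSP rule exists if and only if $k=1$. Finally, one step of our proof applies to randomized rules that are strongly GSP in expectation. It shows that, as $n$ grows, their worst-case welfare guarantee is no better than that of a uniformly random committee, and that they have no finite approximation ratio for classification with weighted agents.

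\subsection{Further Related Work}
\citet{LS23} survey approval-based committee elections, and \citet{P18} shows that individual strategyproofness already conflicts with weak forms of proportionality and efficiency.

Strong group-strategyproofness is well understood when there are only two outcomes. \citet{M12} treats two alternatives, and \citet{BBM12} treat rules with a two-element range inside a larger set of alternatives; see also \citet{BRR22}. Our consensus rules with one block are the consensus, or veto, rules of these papers. There, the binary range is a hypothesis, whereas here it is the main thing to be proved. Rules that decide separately on disjoint parts of a committee appear in \citet{BSZ91}, \citet{J03}, and, under feasibility constraints, \citet{BMN05}. These works study individual strategyproofness for separable or additive preferences, which are much richer than approval preferences. Manipulation by pairs has been studied in economic environments by \citet{S06}.

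We use the fact that, under a strongly GSP rule, a voter who stops abstaining cannot help any other voter. This is a form of population monotonicity. The idea that such solidarity conditions force a status quo in public decisions is due to \citet{G07}, who considers efficient rules with a variable population. We assume no efficiency and obtain the status quo directly from complementary ballots.

\section{Definitions}
Let $N=[n]$ be a set of {\em agents}, let $A$ be a set of $m$ {\em alternatives}, and let $k\in[m-1]$. A {\em committee} is a subset of $A$ of size $k$. A {\em ballot} is any set $S\subseteq A$, and we write $\overline S=A\setminus S$. A {\em voting rule} $R$ maps each profile of ballots $P=(P_1,\dots,P_n)$ to a committee $R(P)$. Its {\em range} is the set of committees that it returns on some profile.

An agent with true ballot $S$ has {\em utility} $|S\cap X|$ for committee $X$. Equivalently, she wants to minimize the Hamming distance $d(S,X)=|S\sd X|=|S|+k-2|S\cap X|$. Three kinds of ballots will be important. If the ballot is a committee, then that committee is the agent's unique best outcome. Agents with ballots $S$ and $\overline S$ have opposite preferences, since their utilities always sum to $k$. An agent with the empty ballot is indifferent among all committees; we say that she {\em abstains}.

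We write $(S,P_{-i})$ for the profile $P$ with the ballot of agent $i$ replaced by $S$. An expression such as $R(i:S,\,j:T)$ denotes the outcome when the listed agents submit the listed ballots and all other agents abstain.

\subsection{Resistance to manipulation and other properties}
\begin{definition}
A coalition $C\subseteq N$ {\em manipulates} $R$ at profile $P$ if there is a profile $Q$ with $Q_i=P_i$ for all $i\notin C$ such that
\[|P_i\cap R(Q)|\ge|P_i\cap R(P)|\qquad\text{for all } i\in C,\]
with at least one strict inequality. The rule is {\em strongly $c$-GSP} if no coalition of size at most $c$ manipulates it at any profile. It is {\em strongly GSP} if it is strongly $n$-GSP.
\end{definition}

A member of the coalition may keep her ballot unchanged. The case $c=1$ is ordinary {\em strategyproofness}.

A rule is {\em unanimous} if $R(X,\dots,X)=X$ for every committee $X$, and {\em onto} if its range contains every committee. Unanimous rules are onto. A committee {\em dominates} another one at a profile if it gives every agent at least as much utility and some agent more. A rule is {\em Pareto-efficient} if its outcome is never dominated.

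\subsection{Consensus rules}
Fix a committee $Z$. A set $D\subseteq A$ is {\em balanced} if $|D\cap Z|=|D\setminus Z|$. The committees are exactly the sets $Z_D=Z\sd D$ with $D$ balanced. A {\em swap} is a balanced set of size two. The {\em gain} of ballot $S$ from a balanced set $D$ is
\begin{equation}\label{eq:gain}
g_S(D)=|S\cap Z_D|-|S\cap Z|=|(S\sd Z)\cap D|-\frac{|D|}2 .
\end{equation}
Gains are additive over disjoint balanced sets, and $g_{\overline S}=-g_S$. Since $S\sd Z$ can be any subset of $A$, equation~\eqref{eq:gain} also gives the following fact.
\begin{quote}
$(\ast)$ If $F_1,\dots,F_s$ are pairwise disjoint balanced sets and $t_1,\dots,t_s$ are integers with $|t_j|\le|F_j|/2$, then some ballot $S$ has $g_S(F_j)=t_j$ for all $j$.
\end{quote}
An agent with ballot $S$ {\em supports} $D$ if $g_S(D)>0$ and {\em opposes} it if $g_S(D)<0$.

\begin{definition}\label{def:consensus}
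A rule $R$ is a {\em consensus rule} if there are a committee $Z$ (the {\em status quo}) and $r\ge0$ pairwise disjoint nonempty balanced sets $D_1,\dots,D_r$ (the {\em blocks}) with the following property. At every profile, the outcome is $Z_D$ for a union $D$ of blocks, which we call the {\em adopted} blocks, and
\begin{enumerate}
\item[(C1)] a block that some agent opposes is not adopted;
\item[(C2)] a block that some agent supports and no agent opposes is adopted.
\end{enumerate}
\end{definition}

If all agents are indifferent to a block, the decision on it may depend on the profile in any way. Every union $D$ of blocks is adopted when all agents submit $Z_D$, so the range has exactly $2^r$ elements. Each block meets both $Z$ and $\overline Z$, so $r\le\min\{k,m-k\}$, and equality can be achieved with swaps.

\section{Our Characterization}\label{sec:main}
We begin with the rules that do resist manipulation. The first part of the next lemma is known from the binary setting \citep{M12,BBM12}.

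\begin{lemma}\label{lem:sufficient}
A consensus rule with at most one block is strongly GSP. A consensus rule whose blocks are all swaps is strongly $2$-GSP.
\end{lemma}

\begin{proof}
Let a coalition $C$ deviate from $P$ to $Q$, and consider a block whose status changes. If it is adopted at $P$, then nobody opposes it at $P$, so nobody gains from its removal. If it is adopted at $Q$ and nobody supports it at $P$, then nobody gains from its adoption. In the remaining case, the block is adopted at $Q$, and it is supported but not adopted at $P$. By (C2), some agent opposes it at $P$. By (C1), this agent has changed her ballot, so she belongs to $C$.

Suppose there is at most one block. An agent can gain only in the remaining case, and then a member of $C$ loses.

Suppose now that all blocks are swaps and $|C|\le2$. A block in the remaining case contributes $-1$ to the utility of one member and at most $+1$ to that of the other. Hence no block increases the total utility of $C$, whereas a manipulation would increase it.
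\end{proof}

The second part does not extend to coalitions of three agents.

\begin{example}\label{ex:triple}
Let $A=\{a,a',b,b'\}$ and $Z=\{a,b\}$, with blocks $\{a,a'\}$ and $\{b,b'\}$. In the profile of Table~\ref{tab:example}, each block is opposed, so the outcome is $Z$. If all three agents submit $\{a',b'\}$, both blocks are adopted. Agent $3$ gains and the others do not lose.
\end{example}

\begin{table}[ht]
\centering
\caption{A manipulation of a consensus rule with two swaps by three agents.}
\label{tab:example}
\begin{tabular}{cc|cc|cc}\toprule
& & \multicolumn{2}{c|}{gain from} & \multicolumn{2}{c}{utility for}\\
agent & ballot & $\{a,a'\}$ & $\{b,b'\}$ & $\{a,b\}$ & $\{a',b'\}$\\\midrule
$1$ & $\{a',b\}$ & $+1$ & $-1$ & $1$ & $1$\\
$2$ & $\{a,b'\}$ & $-1$ & $+1$ & $1$ & $1$\\
$3$ & $\{a',b'\}$ & $+1$ & $+1$ & $0$ & $2$\\\bottomrule
\end{tabular}
\end{table}

Our main result says that Lemma~\ref{lem:sufficient} lists all the possibilities.

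\begin{theorem}\label{thm:main}
Let $n\ge3$ and $k\in[m-1]$, and let $R$ be a voting rule.
\begin{enumerate}
\item[(i)] $R$ is strongly GSP if and only if it is strongly $3$-GSP, and this holds if and only if it is a consensus rule with at most one block. In particular, such a rule has at most two committees in its range.
\item[(ii)] $R$ is strongly $2$-GSP if and only if it is a consensus rule that has at most one block or whose blocks are all swaps. In particular, the largest possible range of such a rule has size $2^{\min\{k,m-k\}}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:unanimous}
Let $k\in[m-1]$. If $n\ge3$ and $m\ge3$, then no strongly $2$-GSP rule is onto, and hence none is unanimous. If $n\le2$ or $m=2$, then a unanimous strongly GSP rule exists.
\end{corollary}

\begin{proof}
If a consensus rule is onto, then every swap is a union of blocks, and is therefore a block. For $m\ge3$, two distinct swaps share an alternative, which contradicts the disjointness of blocks. The first claim now follows from Theorem~\ref{thm:main}(ii).

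The positive cases are known; see \citet{CLMP24}. For $m=2$, take a consensus rule with one block. For $n\le2$, choose among the best committees of agent $1$ one that is best for agent $2$, if she is present. The outcome of a manipulation would again be a best committee of agent $1$, whether or not she takes part, so neither agent could gain.
\end{proof}

We prove Theorem~\ref{thm:main} in three steps. First, we study pairs of agents with complementary ballots. The way they divide their total utility of $k$ turns out to be an additive function of the ballot, and this function identifies a status quo. Second, we determine which committees an agent can obtain against given ballots of the others. Third, we use this description to show that the minimal departures from the status quo are disjoint and generate the range.

Until the end of the proof of Lemma~\ref{lem:cube}, we assume that $n\ge3$ and that $R$ is a strongly $2$-GSP rule with range $\cO$.

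\begin{lemma}\label{lem:basic}
The following hold, where gains and losses refer to the ballots before the change.
\begin{enumerate}
\item[(a)] If $R(P)=X$, then $R(X,P_{-i})=X$ for every agent $i$.
\item[(b)] If one agent changes her ballot and does not lose, then no agent gains.
\item[(c)] If some agents switch to abstaining, then none of the other agents loses. In particular, if $R(P)=P_i=X$, then the outcome remains $X$ when any agents other than $i$ abstain.
\item[(d)] $R(i:X)=X$ for all $X\in\cO$ and all $i$. Moreover, at a profile $(i:S,\,j:T)$, no committee in $\cO$ dominates the outcome.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) failed, agent $i$ with true ballot $X$ would gain by submitting $P_i$. If (b) failed, the agent who changes her ballot and an agent who gains would form a manipulating coalition.

For (c), apply (b) at the profile $(\emptyset,P_{-j})$. Agent $j$ does not lose by switching to $P_j$, so every other agent likes $R(\emptyset,P_{-j})$ at least as much as $R(P)$. Repeat this for each agent who is to abstain.

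The first claim in (d) follows from (a) and (c). If some $X\in\cO$ dominated $R(i:S,\,j:T)$, then $\{i,j\}$ would manipulate by moving to the profile $(i:X)$.
\end{proof}

We now take the first step.

\begin{lemma}\label{lem:additive}
There are numbers $z_a\ge0$, for $a\in A$, that sum to $k$ and satisfy the following, where $z(S)=\sum_{a\in S}z_a$.
\begin{enumerate}
\item[(a)] If two agents submit $S$ and $\overline S$ in $P$, then $|S\cap R(P)|=z(S)$.
\item[(b)] If $i,j,\ell$ are distinct agents and all others abstain in $P$, then $|P_i\cap R(P)|\ge z(P_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct agents $i,j$, let $v_{ij}(S)=|S\cap R(i:S,\,j:\overline S)|$. Take any profile with $P_i=S$ and $P_j=\overline S$. By Lemma~\ref{lem:basic}(c), neither $i$ nor $j$ loses if all other agents abstain. Their utilities sum to $k$, so both are unchanged. Thus $|S\cap R(P)|=v_{ij}(S)$.

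Let $\ell$ be a third agent. The profile $(i:S,\,j:\overline S,\,\ell:\overline S)$ shows that $v_{ij}(S)=v_{i\ell}(S)$, and the profile $(i:S,\,j:\overline S,\,\ell:S)$ shows that $v_{ij}(S)=v_{\ell j}(S)$. Since $n\ge3$, any ordered pair of distinct agents can be turned into any other by such replacements of one entry at a time. Hence $v_{ij}(S)$ is a number $v(S)$ that does not depend on $i$ and $j$, and $v(S)+v(\overline S)=k$.

At $(i:S,\,j:\overline S,\,\ell:\overline S)$, agents $j$ and $\ell$ both have utility $k-v(S)$. No joint deviation of theirs can increase it. Therefore
\begin{equation}\label{eq:guarantee}
|S\cap R(i:S,\,j:T,\,\ell:U)|\ge v(S)\qquad\text{for all ballots } T,U.
\end{equation}

Now let $S$ and $T$ be disjoint. Suppose three agents submit $S$, $T$, and $\overline{S\cup T}$, and the rest abstain. Every alternative is approved exactly once, so the three utilities sum to $k$. Applying~\eqref{eq:guarantee} to each of the three agents gives
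\[v(S)+v(T)+\bigl(k-v(S\cup T)\bigr)\le k.\]
If they submit $\overline S$, $\overline T$, and $S\cup T$ instead, every alternative is approved exactly twice, and we get
\[\bigl(k-v(S)\bigr)+\bigl(k-v(T)\bigr)+v(S\cup T)\le 2k.\]
Together, these inequalities give $v(S\cup T)=v(S)+v(T)$. Since $v(A)=k$, the numbers $z_a=v(\{a\})$ have the required properties.
\end{proof}

\begin{lemma}\label{lem:statusquo}
There is a committee $Z$ that is the outcome whenever some agent submits $Z$. Consequently, $|P_i\cap R(P)|\ge|P_i\cap Z|$ for every profile $P$ and every agent $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:additive}(a), each $z_a$ is $0$ or $1$. Hence $Z=\{a:z_a=1\}$ is a committee. Suppose that $P_i=Z$ and $R(P)=X$, and let $j\ne i$. Lemma~\ref{lem:basic}(a) and (c) give $R(i:Z,\,j:X)=X$. By Lemma~\ref{lem:additive}(b), $|Z\cap X|\ge z(Z)=k$, so $X=Z$. The last claim follows from strategyproofness.
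\end{proof}

From now on, balanced sets and gains refer to this committee $Z$. We describe the range by the family $\cD=\{X\sd Z:X\in\cO\}$ of balanced sets, which contains $\emptyset$. The second step starts by showing that an agent who submits a committee from the range confines the outcome to lie between that committee and $Z$.

\begin{lemma}\label{lem:between}
Let $D\in\cD$. If some agent submits $Z_D$, then the outcome is $Z_E$ for some $E\subseteq D$.
\end{lemma}

\begin{proof}
Let $P_i=X=Z_D$ and $R(P)=Y$, and let $j,\ell$ be two further agents. By Lemma~\ref{lem:basic}(a) and (c),
\begin{equation}\label{eq:XY}
R(i:X,\,j:Y)=Y.
\end{equation}
Let $B$ be either $Z\cup X$ or $Z\cap X$. In both cases, $Z$ and $X$ are among the best committees for ballot $B$. At the profile $(i:X,\,\ell:B)$, committee $X$ therefore dominates all others, and Lemma~\ref{lem:basic}(d) gives $R(i:X,\,\ell:B)=X$.

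Consider $W=R(i:X,\,j:\overline B,\,\ell:B)$. By Lemma~\ref{lem:statusquo}, $W$ is also a best committee for $B$. So $|B\cap W|=|B\cap X|$, and agent $j$ is indifferent between $W$ and $X$. By abstaining, she makes $X$ the outcome. By Lemma~\ref{lem:basic}(b), this cannot benefit agent $i$, so $W=X$. Letting $\ell$ abstain, we obtain $R(i:X,\,j:\overline B)=X$ from Lemma~\ref{lem:basic}(c).

At this last profile, agent $j$ could obtain $Y$, by~\eqref{eq:XY}. Strategyproofness yields $|\overline B\cap Y|\le|\overline B\cap X|$, that is, $|B\cap Y|\ge|B\cap X|$. For $B=Z\cup X$, this means $Y\subseteq Z\cup X$. For $B=Z\cap X$, it means $Z\cap X\subseteq Y$. Hence $Y\sd Z\subseteq X\sd Z=D$.
\end{proof}

\begin{definition}
A ballot $S$ {\em accepts} $D\in\cD$ if $g_S(D)\ge g_S(E)$ for every $E\in\cD$ with $E\subseteq D$.
\end{definition}

The empty ballot accepts every member of $\cD$.

\begin{lemma}\label{lem:options}
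For every profile $P$, agent $i$, and $D\in\cD$, we have $R(Z_D,P_{-i})=Z_D$ if and only if all ballots $P_j$ with $j\ne i$ accept $D$. Consequently, if $R(P)=Z_F$, then
\begin{enumerate}
\item[(a)] all ballots of $P$ accept $F$;
\item[(b)] if all ballots of $P$ accept $D\in\cD$, then $g_{P_i}(F)\ge g_{P_i}(D)$ for every agent $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $R(Z_D,P_{-i})=Z_D$, and let $j\ne i$. By Lemma~\ref{lem:basic}(c), $R(i:Z_D,\,j:P_j)=Z_D$. Take any $E\in\cD$ with $E\subseteq D$. By Lemma~\ref{lem:between}, $R(i:Z_D,\,j:Z_E)=Z_{E'}$ for some $E'\subseteq E$. The distance of agent $i$ from this outcome is $|D|-|E'|$. By abstaining, she would obtain $Z_E$ (Lemma~\ref{lem:basic}(d)), at distance $|D|-|E|$. Strategyproofness forces $E'=E$. Thus agent $j$ can obtain $Z_E$ by deviating from $(i:Z_D,\,j:P_j)$, and strategyproofness gives $g_{P_j}(D)\ge g_{P_j}(E)$. So $P_j$ accepts $D$.

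Conversely, suppose that all $P_j$ with $j\ne i$ accept $D$. Start from $R(i:Z_D)=Z_D$ and insert these ballots one at a time. Assume that the outcome is $Z_D$ before $P_j$ is inserted and $Z_E$ afterwards. By Lemma~\ref{lem:between}, $E\subseteq D$, so agent $j$ likes $Z_D$ at least as much as $Z_E$. She can restore $Z_D$ by abstaining. By Lemma~\ref{lem:basic}(b), this cannot benefit agent $i$, so $E=D$. After all insertions, we have $R(Z_D,P_{-i})=Z_D$.

For (a), Lemma~\ref{lem:basic}(a) gives $R(Z_F,P_{-i})=Z_F$ for every $i$; apply the equivalence for two different agents $i$. For (b), the equivalence shows that each agent can obtain $Z_D$ by submitting it, and the claim follows from strategyproofness.
\end{proof}

For the third step, let $D_1,\dots,D_r$ be the inclusion-minimal nonempty members of $\cD$. We call them {\em blocks}, as they will be the blocks of Definition~\ref{def:consensus}. By minimality, a ballot accepts a block if and only if it does not oppose it.

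\begin{lemma}\label{lem:disjoint}
The blocks are pairwise disjoint.
\end{lemma}

\begin{proof}
Suppose that distinct blocks $D$ and $E$ share an alternative $e$. Put $p=|D\setminus E|$, $q=|E\setminus D|$, and $s=|D\cap E|$. These numbers are positive, because neither block contains the other. They have the same parity, because $|D|$ and $|E|$ are even. Form a set $H$ by taking the following numbers of elements from $D\setminus E$, $E\setminus D$, and $(D\cap E)\setminus\{e\}$, respectively:
\[\frac p2,\ \ \frac q2-1,\ \ \frac s2\quad\text{in the even case},\qquad
\frac{p+1}2,\ \ \frac{q-1}2,\ \ \frac{s-1}2\quad\text{in the odd case}.\]
Then $e\notin H$, $|H\cap D|=|D|/2$, and $|H\cap E|=|E|/2-1$. Define the ballots $S=Z\sd(H\cup\{e\})$ and $T=Z\sd\overline H$. By~\eqref{eq:gain},
\[g_S(D)=1,\qquad g_S(E)=0,\qquad g_T(D)=0,\qquad g_T(E)=1.\]
So both ballots accept both blocks. Let $R(1:S,\,2:T)=Z_F$. Lemma~\ref{lem:options}(b) gives $g_S(F)\ge1$ and $g_T(F)\ge1$. But the sets $H\cup\{e\}$ and $\overline H$ cover $e$ twice and every other alternative once, so~\eqref{eq:gain} gives $g_S(F)+g_T(F)=|F\cap\{e\}|\le1$, a contradiction.
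\end{proof}

For $J\subseteq[r]$, write $D_J=\bigcup_{t\in J}D_t$.

\begin{lemma}\label{lem:cube}
$\cD=\{D_J:J\subseteq[r]\}$.
\end{lemma}

\begin{proof}
Suppose that some member of $\cD$ is not a union of blocks, and let $F$ be an inclusion-minimal such member. As $F\ne\emptyset$, it contains a block. Say that the blocks contained in $F$ are $D_1,\dots,D_s$. By Lemma~\ref{lem:disjoint}, the nonempty remainder $E=F\setminus(D_1\cup\dots\cup D_s)$ is balanced. By $(\ast)$, there is a ballot $S$ with
\[g_S(D_1)=-1,\qquad g_S(D_t)=0\ \text{ for } 2\le t\le s,\qquad g_S(E)=1.\]
Then $g_S(F)=0$. Every proper subset of $F$ in $\cD$ is a union of some of $D_1,\dots,D_s$, so its gain is at most $0$. Thus $S$ accepts $F$. The ballot $\overline S$ does not accept $F$, since $g_{\overline S}(D_1)=1>0=g_{\overline S}(F)$.

Consider the profile $(1:Z_F,\,2:S,\,3:\overline S)$. By Lemma~\ref{lem:options}(a), its outcome is not $Z_F$. The gains of agents $2$ and $3$ sum to $0$ and are nonnegative by Lemma~\ref{lem:statusquo}, so both are $0$. If agent $3$ abstains, the outcome becomes $Z_F$, by Lemma~\ref{lem:options}. Her gain is still $0$, and agent $1$ is better off. This contradicts Lemma~\ref{lem:basic}(b). Hence every member of $\cD$ is a union of blocks.

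For the reverse inclusion, it suffices to show that $D_J\in\cD$ and $t\notin J$ imply $D_{J\cup\{t\}}\in\cD$. Using $(\ast)$, let $S$ have gain $1$ from each block indexed by $J$, gain $0$ from $D_t$, and gain $-1$ from every other block. Let $T$ have gain $1$ from $D_t$ and gain $0$ from every other block. By the first part of the proof, both ballots accept both $D_J$ and $D_t$, and $R(1:S,\,2:T)=Z_{D_L}$ for some $L\subseteq[r]$. Lemma~\ref{lem:options}(b) gives $g_S(D_L)\ge|J|$ and $g_T(D_L)\ge1$. The first inequality forces $J\subseteq L\subseteq J\cup\{t\}$, and the second forces $t\in L$. So $D_{J\cup\{t\}}\in\cD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R$ be strongly $2$-GSP, with $Z$ and $D_1,\dots,D_r$ as above. By Lemmas~\ref{lem:disjoint} and~\ref{lem:cube} and the additivity of gains, a ballot accepts $D_J$ if and only if it opposes no block indexed by $J$.

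Let $R(P)=Z_{D_J}$. Condition (C1) follows from Lemma~\ref{lem:options}(a). If nobody opposes a block $D_t$ with $t\notin J$, then all ballots accept $D_{J\cup\{t\}}$, and Lemma~\ref{lem:options}(b) shows that nobody supports $D_t$. This is (C2). So $R$ is a consensus rule.

Suppose that $r\ge2$ and that some block, say $D_1$, is not a swap. Then $|D_1|\ge4$. By $(\ast)$, there are ballots $S$ and $T$ whose gains from $(D_1,D_2)$ are $(2,-1)$ and $(-1,1)$, respectively, and whose gains from all other blocks are $0$. At $(1:S,\,2:T)$, neither $D_1$ nor $D_2$ is adopted, so both agents have gain $0$. Their gains from $D_1\cup D_2\in\cD$ are $1$ and $0$, which contradicts Lemma~\ref{lem:basic}(d). Together with Lemma~\ref{lem:sufficient}, this proves (ii).

Suppose next that $R$ is strongly $3$-GSP and $r\ge2$. As in Example~\ref{ex:triple}, give three agents ballots with gains $(1,-1)$, $(-1,1)$, and $(1,1)$ from $(D_1,D_2)$ and gain $0$ from all other blocks. Let the remaining agents abstain. Neither $D_1$ nor $D_2$ is adopted, so all gains are $0$. If the three agents all submit the third ballot, both blocks are adopted, and their true gains become $0$, $0$, and $2$. This is a manipulation. Hence every strongly $3$-GSP rule is a consensus rule with at most one block. Such a rule is strongly GSP by Lemma~\ref{lem:sufficient}, and every strongly GSP rule is strongly $3$-GSP. This proves (i).
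\end{proof}

\begin{remark}
The bounds on the range also hold if agents report weak orders over committees from any domain that contains all the orders induced by approval ballots. If $X$ is the outcome at some profile, then by strategyproofness it remains the outcome as the agents switch, one at a time, to the order induced by ballot $X$. So restricting the rule to approval preferences preserves its range, and Theorem~\ref{thm:main} applies to the restriction.
\end{remark}

\section{Implications}\label{sec:implications}
We now revisit the applications considered by \citet{CLMP24}.

\subsection{Minimax approval voting and constrained facility location}
Minimax approval voting \citep{BKS07} seeks a committee $X$ that minimizes $\max_i d(P_i,X)$. Weakly group-strategyproof rules can approximate this objective within a factor of $3-\frac2{k+1}$ \citep{CKM10}. \citet{CLMP24} observed that a finite approximation ratio requires unanimity. They also observed that committee selection is the problem of placing a facility in the $m$-dimensional hypercube at a node with exactly $k$ ones. Combining these observations with Corollary~\ref{cor:unanimous} gives the following.

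\begin{theorem}
Let $n\ge3$, $m\ge3$, and $k\in[m-1]$. No strongly $2$-GSP rule has a finite approximation ratio for minimax approval voting. The same holds for the maximum and the total distance in the above facility location problem.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:unanimous}, $R(X,\dots,X)\ne X$ for some committee $X$. At this profile, both objectives have optimal value $0$, and the rule has positive cost.
\end{proof}

\subsection{Participatory budgeting with budget-feasible ballots}
Suppose that the alternatives are projects of unit cost and that the budget is $k$. A mechanism that always funds a maximal affordable set of projects is then a voting rule in our sense. \citet{CLMP24} ask whether their impossibility survives when each ballot must itself be affordable, that is, of size at most $k$. In this subsection, both true ballots and misreports are restricted to a given family of admissible ballots.

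The proof of Theorem~\ref{thm:main} takes complements of ballots, so we give a separate argument. It borrows one device from the last step of the proof of \citet{CLMP24}: an agent who is indifferent between two outcomes, and can bring about either, is able to help whichever other agent is disappointed.

\begin{theorem}\label{thm:pb}
Let $n\ge3$ and $2\le k\le m-1$. If all ballots of sizes $k-1$ and $k$ are admissible, then no rule is unanimous and strongly GSP. In particular, this holds when the admissible ballots are those of size at most $k$. In contrast, for $k=1$ and ballots of size at most $1$, a unanimous strongly GSP rule exists for all $n$ and $m$.
\end{theorem}

\begin{proof}
Let $k\ge2$ and suppose that $R$ is unanimous and strongly GSP. As in \citet{CLMP24}, $R$ is Pareto-efficient, since otherwise all agents could submit a dominating committee.

Fix a set $B$ of $k+1$ alternatives and distinct $a,b,c\in B$. For distinct $x,y\in\{a,b,c\}$, write $[x]=B\setminus\{x\}$ and $[xy]=B\setminus\{x,y\}$. We use three {\em players}: agent $1$, agent $2$, and the group of agents $3,\dots,n$, who always have a common ballot. We consider only triples of the six ballots just defined in which at least one ballot has the form $[x]$.

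At such a triple, the outcome $W$ is $[a]$, $[b]$, or $[c]$. Indeed, if $W$ contained an alternative outside $B$, replacing it by an element of $[x]\setminus W$ would give a dominating committee. So $W=B\setminus\{f\}$ for some $f\in B$. If $f\notin\{a,b,c\}$, then everyone approves $f$, and $[x]$ dominates $W$. On the three possible outcomes, each player has two utility levels. She is at the higher level, or {\em satisfied}, with outcome $[y]$ exactly when the letter $y$ appears in the name of her ballot.

Say that a player {\em controls} $x$ if the outcome is $[x]$ at every triple in which she submits $[x]$. Suppose that the players submit $[a]$, $[b]$, and $[c]$ in some order and that the outcome is $[x]$. Then the player who submits $[x]$ controls $x$. This is because the other two players are both unsatisfied, and any joint deviation that changed the outcome would satisfy one of them.

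Two different players clearly cannot control different letters. Nor can one player control two letters $x$ and $y$. To see this, give her the ballot $[xy]$ and give the other players $[x]$ and $[y]$. One of these two is unsatisfied, and she can satisfy that player and herself by submitting that player's ballot, which is a manipulation. Hence exactly one letter is controlled, and we may call it $a$. The triple $([b],[c],[a])$ then shows that player $3$ controls $a$.

At $([b],[c],[ab])$, player $3$ must be satisfied, as she could submit $[a]$. Since $[b]$ dominates $[a]$ there, the outcome is $[b]$. In the same way, the outcome at $([b],[c],[ac])$ is $[c]$. Now consider $([b],[c],[bc])$. One of players $1$ and $2$ is unsatisfied. By submitting $[ab]$ or $[ac]$, player $3$ can satisfy that player and herself. This is a manipulation, a contradiction.

For $k=1$, fix an order of the alternatives and elect the first one that somebody approves, or the first one overall if everyone abstains. This rule is unanimous. Suppose that a deviation changes the winner from $x$ to $y$ and benefits some agent. Then $y$ is approved in the true profile, so $x$ precedes $y$ and some agent has true ballot $\{x\}$. For $y$ to win, that agent must change her ballot. She therefore belongs to the coalition, and she loses.
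\end{proof}

Ballots of size $k$ alone would not give the impossibility, since returning the ballot of agent $1$ is then unanimous and strongly GSP.

\subsection{Randomized rules and classification with shared inputs}
A randomized rule maps each profile to a distribution over committees. It is strongly $2$-GSP {\em in expectation} if no coalition of size at most two can manipulate with respect to expected utilities. It is {\em universally} strongly $2$-GSP if it is a fixed distribution over deterministic strongly $2$-GSP rules. The {\em welfare} of a committee is the sum of the agents' utilities, and its {\em total distance} is the sum of its Hamming distances from the ballots.

\begin{theorem}\label{thm:random}
Let $n\ge3$ and $k\in[m-1]$, and let a randomized rule be strongly $2$-GSP, either in expectation or universally. Then there is a committee $X$ such that, at the profile $(X,\dots,X,\overline X)$, the outcome $W$ satisfies $\mathbb E|X\cap W|\le k^2/m$. At this profile, the expected welfare is at most a fraction
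\[\frac km+\frac{1-k/m}{n-1}\]
of the optimum, and the expected total distance is at least $1+2(n-2)k(m-k)/m^2$ times the optimum.
\end{theorem}

\begin{proof}
We first note that Lemma~\ref{lem:additive} holds with expected utilities. For a universally strongly $2$-GSP rule, average the numbers $z_a$ over the deterministic rules in its support. For a rule that is strongly $2$-GSP in expectation, the proofs of Lemma~\ref{lem:basic}(b), of the first sentence of Lemma~\ref{lem:basic}(c), and of Lemma~\ref{lem:additive} apply unchanged. They use only deviations of at most two agents and linear identities between utilities.

Let $X$ consist of $k$ alternatives with the smallest values $z_a$. By Lemma~\ref{lem:additive}(a), $\mathbb E|X\cap W|=z(X)\le k^2/m$, and hence $\mathbb E\,d(X,W)\ge2k(m-k)/m$. At this profile, a committee $Y$ has welfare $(n-2)|X\cap Y|+k$ and total distance $(n-2)\,d(X,Y)+m$. The optimal values are $(n-1)k$ and $m$, and the two bounds follow.
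\end{proof}

A uniformly random committee cannot be manipulated and has expected welfare $\frac km\sum_i|P_i|$, which is at least a fraction $k/m$ of the optimum. So the welfare bound is tight as $n\to\infty$.

In classification with shared inputs \citep{MPR12}, each agent labels the same $m$ points as positive or negative. The input also specifies positive weights for the agents that sum to $1$. The loss of an agent is the number of points on which the chosen classifier disagrees with her, and the {\em risk} is the weighted sum of the losses. Following \citet{CLMP24}, take the classifiers that label exactly $k$ points as positive, and allow agents to report arbitrary labelings. For each weight vector, a mechanism is then a randomized voting rule. They rule out a finite approximation ratio for universally strongly GSP mechanisms. We obtain this conclusion for incentives in expectation as well.

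\begin{corollary}
Let $n\ge3$ and $k\in[m-1]$. No mechanism for this classification problem that is strongly $2$-GSP, in expectation or universally, approximates the minimum risk within a finite factor that is independent of the weights.
\end{corollary}

\begin{proof}
Give agent $n$ weight $\varepsilon$ and divide the remaining weight equally. Apply Theorem~\ref{thm:random} to the resulting rule. At $(X,\dots,X,\overline X)$, the classifier $X$ has risk $\varepsilon m$, while the mechanism has expected risk at least $2(1-\varepsilon)k(m-k)/m$. The ratio is unbounded as $\varepsilon\to0$.
\end{proof}

\section{Discussion}
The numerical thresholds in Theorem~\ref{thm:main} and Corollary~\ref{cor:unanimous} cannot be lowered. With two agents, serial dictatorship is strongly GSP and onto. With coalitions of size two, the range can have $2^{\min\{k,m-k\}}$ elements. With coalitions of size one, electing the $k$ most approved alternatives is strategyproof and unanimous.

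We have not characterized randomized rules, and Corollary~\ref{cor:unanimous} does not carry over to incentives in expectation. For $k=1$, ignore the ballots $\emptyset$ and $A$, elect an alternative common to all remaining ballots if there is one, and otherwise elect a uniformly random alternative. This rule is unanimous. In the first case, nobody can gain. In the second, a coalition that changes the outcome makes some alternative win with certainty. It must then include an agent with a nonempty true ballot who disapproves of that alternative, and her expected utility drops to $0$. So the rule is strongly GSP in expectation. We do not know whether such a unanimous rule exists for $n\ge3$ and $2\le k\le m-2$.

For budget-feasible ballots with $k\ge2$, Theorem~\ref{thm:pb} excludes unanimous rules but does not describe the others. It would be interesting to know how large their range can be.

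\end{document}
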